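# A Short Proof of the Delay Bounds for Quickest Change Detection over a Lossy Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor sends its measurements to a decision maker through a first-come-first-served queue, retransmitting each packet until it gets through. At an unknown time, the measurement law and the loss probability change. Krishna Chaythanya et al. state that, as the false alarm constraint $\gamma$ grows, every rule has Lorden delay at least $(I^{-1}+o(1))\log\gamma$, and that a CUSUM rule attains this bound. We analyze the problem using only Wald's identity, Jensen's inequality and the one-step drift of the queue. We prove the lower bound in a stronger, non-asymptotic form. The upper bound turns out to be false for some parameter values, because pre-change packets can block the queue. We prove it whenever it is true, and we identify these cases exactly. For all parameter values, we show that it holds after adding the time needed to clear the backlog, and that it holds without correction under Pollak's criterion.

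## I. Introduction

When a machine is monitored over a wireless link, evidence of a fault reaches the decision maker (DM) in two ways. Packet losses are seen immediately, whereas measurements must wait their turn in a transmit queue. Quickest change detection (QCD) in such a system is therefore partly a queueing problem.

Krishna Chaythanya, Baba, Kumar, Chattopadhyay and Sundaresan [1], extending [2], study this problem under Lorden's worst-case delay, ESADD. Their main result [1, Theorems 1 and 2] concerns an information number $I$ and a CUSUM rule $T(h)$, both recalled below. It has two halves:

$$\inf_{T:\ \mathbb E_\infty T\ge\gamma}\mathrm{ESADD}(T)\ge (I^{-1}+o(1))\log\gamma,\qquad\gamma\to\infty,\tag{L}$$

$$\mathbb E_\infty T(h)<\infty,\qquad \mathrm{ESADD}(T(h))\le (I^{-1}+o(1))\,h,\qquad h\to\infty.\tag{U}$$

We approach both halves through one observation. A post-change packet carries $I/r$ units of information on average, and a stable queue delivers packets at the sampling rate $r$. In expectation, this accounting remains valid at stopping times, so no limit theorem for the likelihood ratio is needed.

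### A. Related Literature

The CUSUM rule is due to Page [3], and our two delay criteria are due to Lorden [4] and Pollak [5]. The argument in [1] is the only one we know for this model. It computes $I$ from the ergodic theorem for an augmented Markov chain and Little's law, and then invokes two theorems of Lai [6]. These require laws of large numbers that hold uniformly over the past. Pergamenchtchikov and Tartakovsky [7] point out that such uniformity fails in some natural models.

Lai's lower bound selects a time window in which false alarms are unlikely, and controls the maximum of the likelihood ratio over it. Ram and Ramdas [8] give a recent version of this method for independent data. We average over the change point instead.

Our ingredients are classical. The averaging weights are those of the integral delay criterion [9], which was used to bound Pollak's delay from below in [10]. Combining Jensen's inequality with Wald's identity is Wald's method for bounding the sample size of a sequential test [11]. Our queue estimates are Foster–Lyapunov drift arguments [12], and the false alarm bound uses the Shiryaev–Roberts martingale as in [13].

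### Our Contributions

1. We give a self-contained proof of (L), with an explicit remainder (Theorem 1).
2. One first-passage computation gives (U) when $J\ge I$, where $J$ is the drift of the CUSUM increments while pre-change packets are being served. It also gives (U) with an added backlog term for all parameters (Theorem 2).
3. We show that (U) is false whenever $J<I$ (Proposition 1), and that the CUSUM rule is nevertheless always asymptotically optimal under Pollak's criterion (Proposition 2).

The simplified proof consists of Section III and Appendices A and B. It does not depend on the two propositions.

## II. System Model and Notation

We use the single-sensor model of [1], with slots $k=1,2,\dots$ and a change at the end of slot $\nu\ge1$.

- $A_k\sim\text{Bernoulli}(r)$ indicates that a measurement is sampled in slot $k$ and joins the queue. Its density is $f_0$ if $k\le\nu$ and $f_1$ otherwise.
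- $Q_k$ is the queue length at the start of slot $k$. The slot is *busy* if $Q_k>0$ and *idle* otherwise.
- In a busy slot the oldest packet is sent. It gets through with probability $p_0$ if $k\le\nu$ and $p_1$ otherwise.
- $Y_k$ equals $1$ for a success, $0$ for a failure and $\emptyset$ for an idle slot. Thus $Q_{k+1}=Q_k-\mathbf 1_{\{Y_k=1\}}+A_k$.
- $Z_k$ is the measurement delivered in slot $k$, if any, and $D_k$ is the number of deliveries in slots $1,\dots,k$.
- $\mathbb P_\nu$ is the law with change point $\nu$, and $\mathbb P_\infty$ is the law with no change.

The arrivals, the measurement values, the channel states and $Q_1$ are mutually independent. Writing $I(\cdot,\cdot)$ for the Kullback–Leibler divergence, put

$$I=r\Big(\frac{I(p_1,p_0)}{p_1}+I(f_1,f_0)\Big),\qquad J=I(p_1,p_0)-p_1I(f_0,f_1)\in[-\infty,\infty).$$

**Assumption 1.** We have $0<r<\min\{p_0,p_1\}$ and $0<I<\infty$, and the link is lossy: $p_0<1$.

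**Assumption 2.** The initial $Q_1$ packets are pre-change, and $Q_1$ has the pre-change steady-state law.

The queue is a birth–death chain, so this law has a geometric tail with ratio $r(1-p_0)/(p_0(1-r))\in(0,1)$. Theorems 1 and 2 use only $\mathbb E Q_1^2<\infty$.

The DM observes $\mathcal F_n=\sigma(Q_1,Y_1^n,Z_1^n)$. For the analysis we also use $\mathcal G_n=\mathcal F_n\vee\sigma(A_1^n)$. Note that $Q_{n+1}$ is $\mathcal G_n$-measurable and that $\mathbb P_\nu=\mathbb P_\infty$ on $\mathcal G_\nu$.

A *rule* is an $(\mathcal F_n)$-stopping time $T\ge1$. With the indexing of [1], its Lorden and Pollak delays are

$$\mathrm{ESADD}(T)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal F_{\nu-1}],$$

$$\mathrm{CADD}(T)=\sup_{\nu:\ \mathbb P_\infty(T\ge\nu)>0}\mathbb E_\nu[T-\nu+1\mid T\ge\nu].$$

Since $\{T\ge\nu\}\in\mathcal F_{\nu-1}$, we have $\mathrm{CADD}(T)\le\mathrm{ESADD}(T)$.

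## III. Detection Delay with In-Order Reception

### A. Log likelihood ratio analysis

Let $c(1)=\log\frac{p_1}{p_0}$, $c(0)=\log\frac{1-p_1}{1-p_0}$, $c(\emptyset)=0$ and $g=\log(f_1/f_0)$, with $\log 0=-\infty$. For $h>0$, the CUSUM rule of [1] is given by $C_0=0$ and

$$L_k=c(Y_k)+\mathbf 1_{\{Y_k=1,\ D_k>Q_1\}}\,g(Z_k),\qquad C_n=(C_{n-1}+L_n)^+,\qquad T(h)=\min\{n:C_n>h\}.$$

Equivalently, $C_n=\max_{0\le j\le n}\sum_{k=j+1}^nL_k$.

Call a busy slot $k>\nu$ *stale* if the packet being sent was sampled by the end of slot $\nu$, and *fresh* otherwise. The type of slot $k$ is $\mathcal G_{k-1}$-measurable. The queue dynamics do not depend on the measurement values. Hence, given $\mathcal G_{k-1}$, the packet being sent has density $f_0$ in a stale slot and $f_1$ in a fresh one, and $A_k$ is independent of $(Y_k,Z_k)$.

Multiplying conditional densities shows that the log likelihood ratio of $\mathbb P_\nu$ to $\mathbb P_\infty$ on $\mathcal G_n$ is

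$$\ell_{\nu,n}=\sum_{k=\nu+1}^n\Big(c(Y_k)+\mathbf 1_{\{Y_k=1,\ k\text{ fresh}\}}\,g(Z_k)\Big).$$

For $k>\nu$, the conditional means under $\mathbb P_\nu$ given $\mathcal G_{k-1}$ are as follows.

**Table I. Conditional means in slot $k$**

| Slot type | $\ell_{\nu,k}-\ell_{\nu,k-1}$ | $L_k$ |
|---|---|---|
| idle | $0$ | $0$ |
| stale | $I(p_1,p_0)\le p_1I/r$ | $J$, or $I(p_1,p_0)\ge J$ for an initial packet |
| fresh | $p_1I/r$ | $p_1I/r$ |

We record two further facts. First, given $\mathcal G_{k-1}$, the variable $e^{L_k}$ is a likelihood ratio with the pre-change law in the denominator. Therefore

$$\mathbb E_\infty[e^{L_k}\mid\mathcal G_{k-1}]\le1.\tag{1}$$

Second, the conditional law of $L_k$ given $\mathcal G_{k-1}$ belongs to a finite list that does not depend on $k$ or $\nu$. Each law in the list has an integrable positive part, because $I(f_1,f_0)<\infty$ and $\int e^gf_0\le1$. So there is a deterministic function $\varepsilon(h)\to0$ such that, for all $k$ and $\nu$,

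$$\mathbb E_\nu[(L_k-\sqrt h)^+\mid\mathcal G_{k-1}]\le\varepsilon(h).\tag{2}$$

### B. Queue length analysis

Stopping times in this subsection refer to $(\mathcal G_n)$. Let $\rho\le\tau$ be finite stopping times with $\tau-\rho$ bounded. Since $\{\rho<k\le\tau\}\in\mathcal G_{k-1}$, we may replace each term in $\mathbb E[\sum_{k=\rho+1}^\tau W_k\mid\mathcal G_\rho]$ by its conditional mean given $\mathcal G_{k-1}$. This is the form of *Wald's identity* that we use.

**Lemma 1.**

(a) *For every bounded stopping time $T$,*
$$2(p_0-r)\,\mathbb E_\infty\sum_{k=1}^TQ_k\le\mathbb E Q_1^2+\mathbb E_\infty T.$$

(b) *Let $\nu\le\rho\le\tau$, with $\rho,\tau$ as above. Under $\mathbb P_\nu$ and given $\mathcal G_\rho$, let $t$ be the expected number of slots in $(\rho,\tau]$, and let $b$ be the expected number of busy ones. Then*
$$rt-\sqrt t\ \le\ p_1b\ \le\ rt+Q_{\rho+1}.$$

*Proof.* Let $p$ be the success probability in slot $k$. The step $Q_{k+1}-Q_k$ lies in $[-1,1]$ and has conditional mean $r-p\mathbf 1_{\{Q_k>0\}}$. Hence

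$$\mathbb E[Q_{k+1}^2-Q_k^2\mid\mathcal G_{k-1}]\le1-2(p-r)Q_k.\tag{3}$$

Summing (3) over $k\le T$ gives (a). For (b), summing the steps over $(\rho,\tau]$ gives

$$p_1b=rt+Q_{\rho+1}-\mathbb E_\nu[Q_{\tau+1}\mid\mathcal G_\rho].$$

The last expectation is nonnegative. By (3) and Jensen's inequality, it is at most $(Q_{\rho+1}^2+t)^{1/2}\le Q_{\rho+1}+\sqrt t$. ∎

### C. Asymptotic analysis

**Theorem 1 (Lower bound for every rule).** *Let $\kappa=\log2+\dfrac{I\,(1+\mathbb EQ_1^2)}{2r(p_0-r)}$. Every rule $T$ satisfies*

$$\log\mathbb E_\infty T\le I\cdot\mathrm{CADD}(T)+2\log\mathrm{CADD}(T)+\kappa.\tag{4}$$

*Consequently, uniformly over rules with $\mathbb E_\infty T\ge\gamma$,*

$$\mathrm{ESADD}(T)\ge\mathrm{CADD}(T)\ge I^{-1}\big(\log\gamma-2\log\log\gamma-O(1)\big).$$

*In particular, (L) holds.*

*Proof sketch.* Give the change point $\nu$ the weight $\mathbb P_\infty(T\ge\nu)/\mathbb E_\infty T$. Jensen's inequality shows that the average information gathered by time $T$ is at least about $\log\mathbb E_\infty T$. Lemma 1 converts information into time. The complete proof is in Appendix A.

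**Theorem 2 (Upper bounds for CUSUM).** *Let $T=T(h)$.*

(a) *We have $e^h\le\mathbb E_\infty T<\infty$.*

(b) *As $h\to\infty$, with a deterministic $o(1)$ that does not depend on $\nu$,*
$$\mathbb E_\nu[(T-\nu+1)^+\mid\mathcal G_{\nu-1}]\le(I^{-1}+o(1))\,h+Q_\nu/p_1.$$

(c) *If $J>0$, then $\mathrm{ESADD}(T)\le(\min\{I,J\}^{-1}+o(1))\,h$. In particular, (U) holds if $J\ge I$.*

*Proof sketch.* Apply Wald's identity when $\sum L_k$ first exceeds $h$. The sum starts after the last stale slot for (b), and at the change point for (c). Lemma 1 supplies enough fresh slots. The complete proof is in Appendix B.

**Discussion 1.** The condition $J\ge I$ holds, for instance, when only the channel changes. Neither theorem uses $p_0<1$. On a lossless link $Q_\nu\le1$, so (U) then follows from parts (a) and (b).

## IV. The Effect of the Pre-Change Backlog

Some condition is needed for (U). If $p_0=p_1$, then $L_k=0$ for $k\le Q_1$, so $T(h)>Q_1$. Lorden's criterion takes the essential supremum over $Q_1$, which is unbounded. Hence $\mathrm{ESADD}(T(h))=\infty$ for every $h$. The next result settles the general case.

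**Proposition 1 (Exact Lorden delay).** *With the convention $1/0=\infty$,*

$$\lim_{h\to\infty}\frac{\mathrm{ESADD}(T(h))}{h}=\frac1{\min\{I,J^+\}}.$$

*Thus (U) holds if and only if $J\ge I$.*

*Proof.* See Appendix C.

**Discussion 2.** The proof of (U) in [1, Appendix C] requires $\sum L_k$ to grow at rate $I$ uniformly over the state at the change. Behind a long backlog of pre-change packets, its rate is $J$ instead. Both single-sensor parameter sets simulated in [1] have $J<0$. Those simulations average over the backlog, so they are consistent with Theorem 2(b).

Pollak's criterion also averages over the backlog, and under it the optimality asserted in [1] holds without restriction.

**Proposition 2 (Optimality under Pollak's criterion).** *For all parameter values, $\mathrm{CADD}(T(h))=(I^{-1}+o(1))\,h$. Hence $T(\log\gamma)$ asymptotically minimizes CADD among rules with $\mathbb E_\infty T\ge\gamma$.*

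*Proof.* See Appendix D.

## V. Conclusion

Counting packets in expectation is enough to obtain the constant $1/I$ in both delay bounds. The lower bound of [1] holds as stated. The CUSUM rule attains it under Lorden's criterion exactly when $J\ge I$, and under Pollak's criterion always. We have not treated other queue disciplines or multiple sensors. Serving the newest packet first may reduce the worst-case cost of the backlog, and this would be worth quantifying.

## Appendix A: Proof of Theorem 1

We have $\mathrm{CADD}(T\wedge n)\le\mathrm{CADD}(T)$ and $\mathbb E_\infty[T\wedge n]\uparrow\mathbb E_\infty T$, so it suffices to prove (4) for bounded $T$.

Put $\Gamma=\mathbb E_\infty T\ge1$. The numbers $\mathbb P_\nu(T\ge\nu)=\mathbb P_\infty(T\ge\nu)$ sum to $\Gamma$. Therefore

$$\langle W\rangle:=\frac1\Gamma\sum_{\nu\ge1}\mathbb E_\nu[W;\ T\ge\nu]$$

is the expectation under a probability law on pairs consisting of a change point and a sample path. Let $N=T-\nu+1$. Then $\langle N\rangle\le\mathrm{CADD}(T)$.

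*The information required.* For $n\ge\nu$, a change of measure gives $\mathbb E_\nu[e^{-\ell_{\nu,n}};\,T=n]\le\mathbb P_\infty(T=n)$. Hence

$$\big\langle e^{-\ell_{\nu,T}}N^{-2}\big\rangle\le\frac1\Gamma\sum_{n\ge1}\mathbb P_\infty(T=n)\sum_{\nu=1}^n\frac1{(n-\nu+1)^2}\le\frac2\Gamma .$$

Take logarithms and apply Jensen's inequality twice:

$$\log(\Gamma/2)\le\langle\ell_{\nu,T}\rangle+2\langle\log N\rangle\le\langle\ell_{\nu,T}\rangle+2\log\langle N\rangle.\tag{5}$$

*The information available.* On $\{T=\nu\}$ we have $\ell_{\nu,T}=0$. By Table I, each busy slot contributes at most $p_1I/r$ in conditional mean. So Lemma 1(b), with $\rho=\nu$ and $\tau=T\vee\nu$, gives

$$\mathbb E_\nu[\ell_{\nu,T}\mid\mathcal G_\nu]\le I\,\mathbb E_\nu[T-\nu\mid\mathcal G_\nu]+\frac Ir\,Q_{\nu+1}\qquad\text{on }\{T>\nu\}.$$

Integrate this and sum over $\nu$, using $\mathbb P_\nu=\mathbb P_\infty$ on $\mathcal G_\nu$. By Lemma 1(a),

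$$\langle\ell_{\nu,T}\rangle\le I\langle N\rangle+\frac I{r\Gamma}\,\mathbb E_\infty\sum_{k=2}^TQ_k\le I\langle N\rangle+\kappa-\log2.\tag{6}$$

Together, (5) and (6) prove (4).

Finally, suppose $\mathbb E_\infty T\ge\gamma$. Either $\mathrm{CADD}(T)\ge I^{-1}\log\gamma$, or (4) gives $I\cdot\mathrm{CADD}(T)\ge\log\gamma-2\log(I^{-1}\log\gamma)-\kappa$. ∎

## Appendix B: Proof of Theorem 2

*Parts (b) and (c).* Fix $\nu$ and write $\mathbb E=\mathbb E_\nu[\,\cdot\mid\mathcal G_{\nu-1}]$. Let $\sigma\ge\nu$ be the first time by which all pre-change packets have been delivered. The stale slots are exactly those in $(\nu,\sigma]$, and

$$\mathbb E[\sigma-\nu]=\mathbb E[Q_{\nu+1}]/p_1\le(Q_\nu+1)/p_1.\tag{7}$$

For (b), put $\rho=\sigma$ and $K=I$. For (c), put $\rho=\nu$ and $K=\min\{I,J\}$. Let

$$\tau^*=\inf\Big\{m>\rho:\sum_{k=\rho+1}^mL_k>h\Big\}.$$

Then $T\le\tau^*$. Fix $n\ge1$ and set

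$$\tau=\tau^*\wedge(\rho+n),\qquad S=\sum_{k=\rho+1}^\tau L_k,\qquad t=\mathbb E[\tau-\rho],\qquad u=\mathbb E(\tau-\sigma)^+\le t.$$

The interval $(\rho,\tau]$ contains $t-u$ stale slots in expectation, and none in case (b). By Lemma 1(b) on $(\sigma,\tau\vee\sigma]$ and Jensen's inequality, it contains at least $(ru-\sqrt u)/p_1$ fresh slots in expectation. Wald's identity and Table I give

$$\mathbb ES\ge K(t-u)+\frac Ir\,(ru-\sqrt u)\ge Kt-\frac Ir\sqrt t.$$

In the other direction, $S\le h+L_\tau\le h+\sqrt h+\sum_{k=\rho+1}^\tau(L_k-\sqrt h)^+$. So (2) gives

$$\mathbb ES\le h+\sqrt h+\varepsilon(h)\,t.$$

Compare the two bounds, using $\sqrt t\le\sqrt h+t/\sqrt h$. For large $h$,

$$t\le\frac{h+(1+I/r)\sqrt h}{K-\varepsilon(h)-I/(r\sqrt h)}=(K^{-1}+o(1))\,h.$$

The right side is deterministic and does not depend on $n$ or $\nu$. Letting $n\to\infty$ gives the same bound for $\mathbb E[\tau^*-\rho]$. Now

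$$(T-\nu+1)^+\le1+(\rho-\nu)+(\tau^*-\rho).$$

Part (b) follows from (7). Part (c) follows on conditioning on $\mathcal F_{\nu-1}\subset\mathcal G_{\nu-1}$.

*Part (a).* Under $\mathbb P_\infty$, the initial packets leave in mean time $\mathbb EQ_1/p_0$. In every later busy slot, $\mathbb P_\infty(L_k>\eta\mid\mathcal G_{k-1})=\theta$ for some fixed $\eta,\theta>0$. This is because $L_k$ has positive mean under the law of a fresh slot, which is absolutely continuous with respect to the pre-change law.

Take an integer $m>h/\eta$. With conditional probability at least $(r\theta)^m$, each later block of $m+1$ slots has arrivals in its first $m$ slots and $L_k>\eta$ in its last $m$ slots. Such a block forces an alarm, so $\mathbb E_\infty T<\infty$.

Next let $R_0=0$ and $R_n=(1+R_{n-1})e^{L_n}=\sum_{j=0}^{n-1}\exp\big(\sum_{k=j+1}^nL_k\big)$. By (1), $R_n-n$ is a $\mathbb P_\infty$-supermartingale, so $\mathbb E_\infty R_{T\wedge n}\le\mathbb E_\infty T$. Since $R_T>e^h$, Fatou's lemma gives $\mathbb E_\infty T\ge e^h$. ∎

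## Appendix C: Proof of Proposition 1

Write $T=T(h)$. Theorem 2(c) gives the upper bound. Theorems 1 and 2(a) give $\liminf\mathrm{ESADD}(T)/h\ge1/I$. It remains to show that this lower limit is at least $1/a$ for every $a>J^+$.

Let $j=0$ if $p_1\le p_0$. Otherwise $c(0)<0$, and we choose $j\ge1$ with $jc(0)+c(1)\le0$. For $q\ge1$, put $\nu=(j+1)q+1$. Let $H\in\mathcal F_{\nu-1}$ be the event that $Q_1=q$ and each initial packet succeeds on exactly its $(j+1)$th attempt.

The event $H$ has positive probability, and on it $C_k\le c(1)^+$ for all $k<\nu$. It is independent of the arrivals, so given $H$ we have $Q_\nu\sim\text{Binomial}(\nu-1,r)$. Put $n=\lfloor h/a\rfloor$ and choose $q$ so large that $\mathbb P_\nu(Q_\nu>n\mid H)\ge1-1/h$.

Condition on $H\cap\{Q_\nu>n\}\in\mathcal G_{\nu-1}$. Each of the slots $\nu,\dots,\nu+n$ then sends a pre-change packet that is not an initial one. So $L_\nu$ has a fixed law, and $L_{\nu+1},\dots,L_{\nu+n}$ are the first $n$ steps of a random walk $W$ whose step law is fixed and has mean $J$. Moreover,

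$$\max_{k\le\nu+n}C_k\le c(1)^++L_\nu^++\max_{0\le i\le k\le n}(W_k-W_i).$$

By the strong law of large numbers, the last term is at most $(J^++o(1))n$ almost surely. (If $J=-\infty$, first truncate the steps from below so that their mean is finite and negative.)

Since $a>J^+$, it follows that $\mathbb P_\nu(T>\nu+n\mid H)\to1$ as $h\to\infty$. Hence $\mathrm{ESADD}(T)\ge(1-o(1))\,h/a$. ∎

## Appendix D: Proof of Proposition 2

Write $T=T(h)$. By Theorems 1 and 2, it suffices to bound $\mathbb E_\infty[Q_{n+1}\mid T>n]$ uniformly in $n\ge0$ and large $h$. We work under $\mathbb P_\infty$.

*Step 1: survival over a short interval.* Ville's inequality [14] states that a nonnegative supermartingale started at $1$ ever exceeds $e^x$ with probability at most $e^{-x}$. By (1), the partial sums of $L_k$ begun after any stopping time therefore exceed $x$ with conditional probability at most $e^{-x}$.

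Also by (1), each of the finitely many conditional laws of $L_k$ either is concentrated at $0$ or gives positive mass to negative values. So there is a $\delta\in(0,1)$ with

$$\mathbb P(L_k\le-\delta\mid\mathcal G_{k-1})\ge\delta\,\mathbb P(L_k\ne0\mid\mathcal G_{k-1}).$$

Sum over the position of the first nonzero $L_k$ after time $n$. Given $\mathcal G_n$, with probability at least $\delta$ this term either does not exist or is at most $-\delta$. By Ville's inequality, with conditional probability at least $2\beta:=\delta(1-e^{-\delta})$, all the sums $\sum_{i=n+1}^kL_i$ are nonpositive.

For $k>n$,

$$C_k=\max\Big\{C_n+\sum_{i=n+1}^kL_i,\ \max_{n<j\le k}\sum_{i=j+1}^kL_i\Big\}.$$

Applying Ville's inequality once for each $j\in(n,n+m]$ gives

$$\mathbb P(T>n+m\mid T>n)\ge2\beta-me^{-h}.\tag{8}$$

*Step 2: the queue given survival.* Since $r<p_0$, we can fix $z>1$ so close to $1$ that $\lambda:=(1-r+rz)(1-p_0+p_0/z)<1$ and $\mathbb Ez^{Q_1}<\infty$. Considering busy and idle slots separately gives

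$$\mathbb E[z^{Q_{k+1}}\mid\mathcal G_{k-1}]\le\lambda z^{Q_k}+z.\tag{9}$$

Fix $M$ with $\lambda^M\le\beta/2$, let $h\ge\log(M/\beta)$, and put $v_n=\mathbb E[z^{Q_{n+1}}\mid T>n]$. Iterating (9) and using (8) gives

$$v_{n+m}\le\frac1\beta\Big(\lambda^mv_n+\frac z{1-\lambda}\Big),\qquad1\le m\le M.$$

For $m=M$ the coefficient of $v_n$ is at most $1/2$. Since $v_0=\mathbb Ez^{Q_1}$, the sequence $v_0,v_M,v_{2M},\dots$ is bounded independently of $h$. The cases $m<M$ then bound every $v_n$. Finally, Jensen's inequality gives $\mathbb E[Q_{n+1}\mid T>n]\le\log_zv_n$. ∎
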